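# A Regularization Method for Generalized Equilibrium Problems and the Banach Spaces in Which Convergent Methods Exist

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the infinite-dimensional Banach spaces in which monotone generalized equilibrium problems can be solved by a deterministic method that learns the operator through its values. A method converging on every solvable problem exists if and only if the space is reflexive, whether weak or strong convergence is required. A smallest norm solution can always be approximated weakly if and only if the space is also strictly convex, and strongly if and only if it has, in addition, the Kadec–Klee property. The positive results come from one regularized iteration with an Armijo-like search, which uses one value of the operator and one resolvent of the bifunction per step. The bifunction satisfies the Blum–Oettli conditions, and the operator is only assumed to be monotone, hemicontinuous and everywhere defined. The negative results already hold for smooth convex minimization over a closed subspace.

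**Keywords:** Banach space; monotone operator; regularization method; smallest norm solution; strong convergence; reflexivity

**MSC:** 47H05; 47J25; 46B10; 46B20; 65K15

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed and convex. Given a bifunction $\mathcal F:C\times C\to\mathbb R$ and a mapping $\mathcal A:E\to E^*$, the generalized equilibrium problem (GEP) reads:

$$\text{Find } u\in C \text{ such that } G(u,v):=\mathcal F(u,v)+\langle \mathcal Au,v-u\rangle\ge0,\quad\forall v\in C.\tag{1}$$

We write $S$ for its solution set. The case $\mathcal A=0$ is the equilibrium problem of Blum and Oettli [1]. The case $\mathcal F=0$ is the variational inequality problem, which contains constrained convex minimization.

In a Hilbert space, Song and Bazighifan [2] combined Tseng's method [3] with Tikhonov regularization:

$$y_n=T^{\mathcal F}_{\sigma_n}\big(x_n-\sigma_n(\mathcal Ax_n+\alpha_nx_n)\big),\qquad x_{n+1}=y_n-\sigma_n(\mathcal Ay_n-\mathcal Ax_n).\tag{2}$$

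Here $T^{\mathcal F}_\sigma$ is the resolvent of $\mathcal F$, and $\sigma_n$ is found by an Armijo-like search. For solvable monotone problems with $\mathcal A$ Lipschitz continuous and $\mathcal F(\cdot,v)$ weakly upper semicontinuous, they proved strong convergence to the smallest norm solution. Their treatment of the regularized problems uses three features of the space: reflexivity, strict convexity and the Kadec–Klee property. Their analysis of (2) uses the inner product.

The same gap appears in the Banach space literature. Exact solutions of the regularized problems converge under the three conditions just named [4,5], but each of them solves a problem of the form (1). Explicit regularized iterations go back to Bruck [6] and Bakushinskii and Polyak [7]. A typical Banach space version, with the duality mapping $J$, is

$$Jx_{n+1}=Jx_n-\sigma_n\big(\mathcal Ax_n+\alpha_n(Jx_n-Jx_1)\big).$$

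Chidume and Idu [8] studied it for bounded operators on uniformly convex and uniformly smooth spaces; see also [5]. Tseng's method has been extended to 2-uniformly convex, uniformly smooth spaces [9]. The shrinking projection method of Kimura and Takahashi [10] does not need uniform convexity. However, it projects onto a growing intersection of half-spaces and, when applied to (1), uses the resolvent of the whole problem.

This leads to the following question. *In which Banach spaces can the conclusion of [2] be reached by any method at all, and does regularization with a line search reach it in all of them?*

We answer it for infinite-dimensional spaces and deterministic methods that know $C$ and $\mathcal F$ and evaluate $\mathcal A$. For problems satisfying Assumption 1 below, Theorem 2 gives the following classification.

| Goal | A method exists if and only if $E$ is |
|---|---|
| Weak convergence to a solution | reflexive |
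| Strong convergence to a solution | reflexive |
| Weak convergence to a smallest norm solution | reflexive and strictly convex |
| Strong convergence to a smallest norm solution | reflexive, strictly convex and Kadec–Klee |

All the positive statements come from Algorithm 1, run if necessary in equivalent norms. In [2], the line search replaces the Lipschitz constant of the operator. Here it acts on the dual norm and replaces uniform convexity of the space. To the best of our knowledge, this is the first iteration for (1) that is explicit in $\mathcal A$, stores a fixed number of vectors, and converges strongly in every reflexive space.

Known counterexamples to strong convergence, such as [11,12], concern particular iterations, whereas our negative statements concern all methods. The closest earlier result that we know is linear. For separable $E$, the inverses of all injective bounded linear operators on $E$ are regularizable from noisy data exactly when $E$ is quasi-reflexive [13]. For monotone problems the boundary turns out to be reflexivity, even with exact values. The spaces in the last row of the table are familiar from best approximation [14,15], and Neumann [16] studied the computability of fixed points in uniformly convex spaces.

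We borrow several tools. These are mirror descent and resisting oracles [17], the Yosida approximation in Banach spaces [18], ergodic averaging [19], and a line search with an additive tolerance [20]. The coding in Proposition 1 adapts a standard device of recursion theory.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $t_+=\max\{t,0\}$. We put $h(x)=\frac12\|x\|^2$ on $E$ and $h^*(\xi)=\frac12\|\xi\|^2$ on $E^*$. The duality mapping is

$$Jx=\partial h(x)=\{\xi\in E^*:\langle\xi,x\rangle=\|x\|^2=\|\xi\|^2\}.$$

**Definition 1.** The space $E$:

1. has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$;
2. is an *E-space* if it is reflexive, strictly convex and has the Kadec–Klee property;
3. is *locally uniformly convex* if $2\|x\|^2+2\|x_n\|^2-\|x+x_n\|^2\to0$ implies $x_n\to x$.

**Assumption 1.** The data of (1) satisfy:

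- (A1) $\mathcal F(u,u)=0$ for all $u\in C$;
- (A2) $\mathcal F(u,v)+\mathcal F(v,u)\le0$ for all $u,v\in C$;
- (A3) $\mathcal F(u,\cdot)$ is convex and lower semicontinuous for all $u\in C$;
- (A4) $\limsup_{t\downarrow0}\mathcal F(u+t(w-u),v)\le\mathcal F(u,v)$ for all $u,v,w\in C$;
- (A5) $\mathcal A$ is monotone and hemicontinuous: for all $x,y,v\in E$, we have $\langle\mathcal Ax-\mathcal Ay,x-y\rangle\ge0$, and $t\mapsto\langle\mathcal A(x+ty),v\rangle$ is continuous.

By (A3), each of $\mathcal F(p,\cdot)$ and $G(p,\cdot)$ has a continuous affine minorant. Assumption 1 does not imply $S\neq\emptyset$, as the example $C=\mathbb R$, $\mathcal F=0$, $\mathcal A\equiv1$ shows.

**Lemma 1.** *The following facts are known.*

(i) ([14,21]) *If $E$ is an E-space, then $h^*$ is Fréchet differentiable. Its derivative $J_*:E^*\to E$ is norm-to-norm continuous, and $\langle\xi,J_*\xi\rangle=\|\xi\|^2=\|J_*\xi\|^2$.*

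(ii) ([22]) *Every reflexive space has an equivalent locally uniformly convex norm. With such a norm it is an E-space.*

(iii) ([23]) *An everywhere defined monotone operator, possibly set-valued, is bounded on a neighborhood of each point.*

(iv) ([24]) *A weakly null sequence that is bounded away from zero has a basic subsequence.*

(v) ([24,25]) *Every nonreflexive space contains a bounded basic sequence $\{e_i\}$ for which some continuous linear functional $f$ satisfies $f(e_i)=1$ for all $i$.*

The next two lemmas are standard, and we include their short proofs.

**Lemma 2.** *Under Assumption 1, $S=\{x\in C:G(p,x)\le0\ \ \forall p\in C\}$. In particular, $S$ is closed and convex.*

**Proof.** Monotonicity gives the inclusion $\subset$. Let $x$ belong to the right-hand side, let $v\in C$, and put $p_t=x+t(v-x)$ for $0<t<1$. Then

$$0=G(p_t,p_t)\le tG(p_t,v)+(1-t)G(p_t,x)\le tG(p_t,v).$$

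Dividing by $t$ and using (A4) and (A5), we obtain $G(x,v)\ge0$. $\square$

**Lemma 3.** *Let $E$ be reflexive and let (A1)–(A4) hold. For $x\in E$ and $\lambda>0$, there are $y\in C$ and $b\in\lambda^{-1}J(x-y)$ such that*

$$\mathcal F(y,v)\ge\langle b,v-y\rangle,\quad\forall v\in C.\tag{3}$$

**Proof.** Put $\phi(v)=h(x-v)/\lambda$ and $\Phi(u,v)=\mathcal F(u,v)+\phi(v)-\phi(u)$. Then $\Phi$ satisfies (A1)–(A4). Fix $p\in C$ and $R>\|p\|$. By [1], the equilibrium problem for such a bifunction has a solution $y$ on the weakly compact convex set $C\cap\{\|\cdot\|\le R\}$.

By (A2), $\phi(y)+\mathcal F(p,y)\le\phi(p)$, which bounds $\|y\|$ independently of $R$. For large $R$ we thus have $\|y\|<R$. By convexity, $y$ then minimizes $\mathcal F(y,\cdot)+\phi$ over all of $C$. Since $\phi$ is continuous, the subdifferential sum rule yields $b$. $\square$

We call $(y,b)$ a *resolvent pair* at $(x,\lambda)$. In a Hilbert space, $y=T^{\mathcal F}_\lambda x$ and $b=(x-y)/\lambda$. If $\mathcal F=0$, then $y$ is a nearest point to $x$ in $C$.

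## 3. Main Results

We begin with the method. Up to the end of the proof of Theorem 1, $E$ is an E-space and Assumption 1 holds.

---

**Algorithm 1:** Regularization with a line search on the dual norm

**Initialization:** Choose $\kappa\in(0,1)$ and $\xi_0\in E^*$. Put $s_0=1$ and $z_0=0$.

**Step 1.** Put $x_n=J_*\xi_n$ and $\alpha_n=1/s_n$. Take a resolvent pair $(y_n,b_n)$ at $(x_n,\alpha_n^2)$, and put

$$d_n=\mathcal Ax_n+b_n+\alpha_n\xi_n.$$

**Step 2.** Let $\sigma_n$ be the largest $\sigma\in\{1,\kappa,\kappa^2,\dots\}$ for which

$$h^*(\xi_n-\sigma d_n)\le h^*(\xi_n)-\sigma\langle d_n,x_n\rangle+\sigma\alpha_n^2.\tag{4}$$

**Step 3.** Put

$$\xi_{n+1}=\xi_n-\sigma_nd_n,\qquad s_{n+1}=s_n+\sigma_n,\qquad z_{n+1}=z_n+\frac{\sigma_n}{s_{n+1}-1}(y_n-z_n).$$

Increase $n$ by one and go to Step 1.

---

The search terminates because $x_n$ is the derivative of $h^*$ at $\xi_n$. It evaluates neither $\mathcal A$ nor the resolvent. For $n\ge1$, the point $z_n\in C$ is the average of $y_0,\dots,y_{n-1}$ with weights $\sigma_0,\dots,\sigma_{n-1}$.

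For $p\in C$, we use the nonnegative quantities

$$D_n(p)=h(p)+h^*(\xi_n)-\langle\xi_n,p\rangle,\qquad \Delta_n(p)=\langle\mathcal Ax_n-\mathcal Ap,x_n-p\rangle,$$

$$r_n=\frac{\|x_n-y_n\|^2}{2\alpha_n^2}=\frac{\alpha_n^2\|b_n\|^2}{2},\qquad c_p=1+\tfrac12\|\mathcal Ap\|^2.$$

**Lemma 4.** *For all $p\in C$ and $n\ge0$,*

$$D_{n+1}(p)+\sigma_n\big[G(p,y_n)+r_n+\Delta_n(p)+\alpha_nh(x_n)\big]\le(1-\sigma_n\alpha_n)D_n(p)+\sigma_n\alpha_n\big[h(p)+c_p\alpha_n\big].\tag{5}$$

**Proof.** From (4),

$$D_{n+1}(p)\le D_n(p)-\sigma_n\langle d_n,x_n-p\rangle+\sigma_n\alpha_n^2.\tag{6}$$

We estimate the three parts of $d_n$. Lemma 1 (i) gives

$$\langle\xi_n,x_n-p\rangle=D_n(p)+h(x_n)-h(p).$$

By (3) and (A2),

$$\langle b_n,x_n-p\rangle=2r_n+\langle b_n,y_n-p\rangle\ge2r_n+\mathcal F(p,y_n).\tag{7}$$

Young's inequality, applied to $\langle\mathcal Ap,x_n-y_n\rangle$, gives

$$\langle\mathcal Ax_n,x_n-p\rangle\ge\Delta_n(p)+\langle\mathcal Ap,y_n-p\rangle-r_n-\tfrac12\alpha_n^2\|\mathcal Ap\|^2.$$

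Substituting these three relations into (6) proves (5). $\square$

We have no a priori lower bound for $\sigma_n$, since $\mathcal A$ may be unbounded on bounded sets and $J_*$ need not be uniformly continuous on them. The next lemma replaces such a bound.

**Lemma 5.** *We have $s_n\to\infty$, whether or not $S$ is empty.*

**Proof.** Suppose that $\sum_n\sigma_n<\infty$. Then $1\ge\alpha_n\ge\alpha$ for some $\alpha>0$. Fix $p\in C$. We have

$$r_n+\alpha_nh(x_n)\ge\tfrac\alpha2\big(\|x_n-y_n\|^2+\|x_n\|^2\big)\ge\tfrac\alpha4\|y_n\|^2.$$

Since $G(p,\cdot)$ has an affine minorant, the numbers $G(p,y_n)+\frac12(r_n+\alpha_nh(x_n))$ are bounded below. Summing (5), we therefore obtain

$$\sum_n\sigma_n\big(\|b_n\|^2+\|x_n\|^2+\Delta_n(p)\big)<\infty.\tag{8}$$

By Lemma 1 (iii), there are $\rho,M>0$ such that $\|\mathcal A(p+\rho e)\|\le M$ whenever $\|e\|\le1$. Monotonicity gives $\langle\mathcal Ax_n-\mathcal A(p+\rho e),x_n-p-\rho e\rangle\ge0$. Taking the supremum over $e$, we find

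$$\rho\|\mathcal Ax_n\|\le\langle\mathcal Ax_n,x_n-p\rangle+M(\|x_n-p\|+\rho)\le\Delta_n(p)+M(2\|x_n-p\|+\rho).$$

Together with (8), $\sum_n\sigma_n<\infty$ and $\|\xi_n\|=\|x_n\|$, this shows that $\sum_n\sigma_n\|d_n\|<\infty$. Hence $\xi_n\to\xi$ for some $\xi\in E^*$, and $x_n\to J_*\xi$.

Local boundedness at $J_*\xi$ now shows that $\{\mathcal Ax_n\}$ is bounded. By (7) and $\|x_n-y_n\|\le\|b_n\|$, there is a constant $M'$ such that

$$\alpha^2\|b_n\|^2\le\|b_n\|\,\|x_n-p\|+M'(1+\|x_n\|+\|b_n\|).$$

So $\{b_n\}$ is bounded, and hence so is $\{d_n\}$.

Since $\sigma_n\to0$, the trial step $\sigma_n'=\sigma_n/\kappa$ was rejected for all large $n$. Convexity of $h^*$ then gives

$$\alpha^2<\frac{h^*(\xi_n-\sigma_n'd_n)-h^*(\xi_n)}{\sigma_n'}+\langle d_n,x_n\rangle\le\big\langle d_n,\,J_*\xi_n-J_*(\xi_n-\sigma_n'd_n)\big\rangle.$$

Both arguments of $J_*$ tend to $\xi$. The right-hand side thus tends to zero, a contradiction. $\square$

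For $p\in C$ and $n\ge1$, put

$$\varepsilon_n(p)=\frac{D_0(p)+(\|p\|^2+2\|\mathcal Ap\|^2+4)\ln s_n}{s_n-1},\qquad \bar x_n=\frac1{s_n-1}\sum_{k<n}\sigma_kx_k.\tag{9}$$

By Lemma 5, $\varepsilon_n(p)\to0$.

**Lemma 6.** *For every $p\in C$, we have $G(p,z_n)\le\varepsilon_n(p)$. For every $p\in S$, we also have*

$$\|\bar x_n-z_n\|^2\le2\varepsilon_n(p),\qquad D_n(p)+h(\bar x_n)\le h(p)+\varepsilon_n(p),\qquad\|z_n\|\le\|p\|+2\sqrt{2\varepsilon_n(p)}.\tag{10}$$

**Proof.** Note that $s_{k+1}/s_k=1+\sigma_k\alpha_k$ and that $t\le2\ln(1+t)$ on $[0,1]$. Hence $\sum_{k<n}\sigma_k\alpha_k\le2\ln s_n$. Summing (5), we get

$$\sum_{k<n}\sigma_k\big[G(p,y_k)+r_k\big]\le(s_n-1)\varepsilon_n(p).$$

Jensen's inequality yields $G(p,z_n)\le\varepsilon_n(p)$.

Now let $p\in S$, so that $G(p,y_k)\ge0$. Since $\|x_k-y_k\|^2\le2r_k$, the same sum yields the first inequality in (10).

Next multiply (5), at index $k$, by $s_{k+1}$. Using $s_{k+1}(1-\sigma_k\alpha_k)\le s_k$ and $1\le s_{k+1}\alpha_k\le1+\alpha_k\le2$, we obtain

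$$s_{k+1}D_{k+1}(p)+\sigma_kh(x_k)\le s_kD_k(p)+\sigma_kh(p)+\sigma_k\alpha_k\big(h(p)+2c_p\big).$$

Summing over $k<n$, dividing by $s_n-1$ and using convexity of $h$ gives the second inequality. The third follows from the first two. $\square$

**Theorem 1.** *Let $E$ be an E-space, let Assumption 1 hold, and let the sequences be generated by Algorithm 1.*

(i) *If $S\ne\emptyset$, then $z_n$ converges strongly to the smallest norm solution $x^\dagger$ of (1).*

(ii) *If, moreover, $E$ is locally uniformly convex, then also $x_n\to x^\dagger$.*

(iii) *If $S=\emptyset$, then $\|z_n\|\to\infty$.*

**Proof.** The set $C$ is weakly closed, and each $G(p,\cdot)$ is weakly lower semicontinuous. By Lemmas 2, 5 and 6, the limit of every weakly convergent subsequence of $\{z_n\}$ lies in $S$. Since $E$ is reflexive, this proves (iii).

Let $S\ne\emptyset$. Reflexivity and strict convexity give a unique element $x^\dagger\in S$ of smallest norm. By (10), $\limsup_n\|z_n\|\le\|x^\dagger\|$. Hence every weak subsequential limit of $\{z_n\}$ equals $x^\dagger$. It follows that $z_n\rightharpoonup x^\dagger$ and $\|z_n\|\to\|x^\dagger\|$. The Kadec–Klee property gives (i).

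By (10), we then have $\bar x_n\to x^\dagger$, and consequently $D_n(x^\dagger)\to0$. The subgradient inequality for $\xi_n\in\partial h(x_n)$, applied at $(x_n+x^\dagger)/2$, reads

$$2\|x^\dagger\|^2+2\|x_n\|^2-\|x_n+x^\dagger\|^2\le4D_n(x^\dagger).$$

This proves (ii). $\square$

**Remark 1.** In a Hilbert space, $\xi_n=x_n$ and (4) becomes $\sigma\|d_n\|^2\le2\alpha_n^2$. Theorem 1 then gives the conclusion of [2] without Lipschitz continuity of $\mathcal A$ or weak upper semicontinuity of $\mathcal F$. The steps can be much shorter than those of (2), and we claim no gain in speed.

We now show that no method can do with weaker assumptions on the space.

**Definition 2.** Fix $E$, $C$ and $\mathcal F$. In each round $n\ge1$, a *method* produces a query $u_n\in E$ and an output $z_n\in E$, and then receives the answer $\mathcal Au_n$. If $\mathcal A=\nabla\psi$, the answer also contains $\psi(u_n)$. The points $u_n$ and $z_n$ are arbitrary functions of the preceding answers.

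These functions need not be continuous, measurable or computable, and they may depend on $C$ and $\mathcal F$ in any way. The definition therefore allows line searches, inertia, projections, resolvents of $\mathcal F$, changes of norm and unlimited memory.

Let $\mathcal P(C)$ be the class of convex functions $\psi:E\to[0,\infty)$ that have a 1-Lipschitz Fréchet derivative and vanish somewhere in $C$. For $\mathcal F=0$ and $\mathcal A=\nabla\psi$, Assumption 1 holds and $S=\{x\in C:\psi(x)=0\}$.

We build such functions while the method runs. After seeing $u_n$ and $z_n$, an adversary declares finitely many closed half-spaces of $E$, called *cuts*. Its strategy must guarantee the following rule:

**(R)** For every $n$, either some cut of round $n$ excludes $u_n$, or no cut of any round excludes $u_n$.

**Lemma 7.** *Let a method and a strategy obeying (R) be given. The queries can be answered, round by round, so that all answers are those of one convex function $\psi\ge0$ with 1-Lipschitz derivative whose zero set is the intersection of all the cuts.*

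**Proof.** Write the cuts, in the order of declaration, as $\{\ell_i\le0\}$. Here $\ell_i$ is affine with linear part $f_i$, scaled so that $\|f_i\|+|\ell_i(0)|\le2^{-i}$. With weights $\Lambda_i>0$ to be chosen, put

$$\Psi(x,\tau)=\tau+\frac12\sum_i\big(\ell_i(x)-\Lambda_i\tau\big)_+^2,\qquad\psi(x)=\min_{\tau\ge0}\Psi(x,\tau).$$

The minimum exists because $\Psi(x,\cdot)$ is continuous and coercive. The function $\psi$ is convex, since $\Psi$ is jointly convex. It is nonnegative, and it vanishes at $x$ exactly when $\ell_i(x)\le0$ for all $i$.

Let $\tau$ be a minimizer at $x$, and put $g=\sum_i(\ell_i(x)-\Lambda_i\tau)_+f_i$. Since $\sum_i\|f_i\|^2\le1$,

$$\psi(x+e)\le\Psi(x+e,\tau)\le\psi(x)+\langle g,e\rangle+\tfrac12\|e\|^2,\quad\forall e\in E.$$

A convex function satisfying such an estimate at every point is Fréchet differentiable with 1-Lipschitz derivative, and here $\nabla\psi(x)=g$.

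Let $\Psi_n$ be defined like $\Psi$, using only the cuts of rounds $1,\dots,n$. In round $n$, after choosing the new weights, we fix a minimizer $\tau_n$ of $\Psi_n(u_n,\cdot)$. We answer with $\Psi_n(u_n,\tau_n)$ and $\nabla_x\Psi_n(u_n,\tau_n)$. The weight of each cut $i$ of round $n$ is taken so large that

$$\Lambda_i\ell_i(u_n)>1\ \text{ if }\ \ell_i(u_n)>0,\qquad\text{and}\qquad\ell_i(u_k)\le\Lambda_i\tau_k\ \text{ for all }k<n.\tag{11}$$

If a cut of round $n$ excludes $u_n$, the first condition makes the right derivative of $\Psi_n(u_n,\cdot)$ at zero negative, so $\tau_n>0$. By (R), for every $k<n$ we thus have $\tau_k>0$ or $\ell_i(u_k)\le0$. Hence the second condition can always be met.

By (11), the terms added after round $n$ vanish at $(u_n,\tau_n)$. Since $\Psi\ge\Psi_n$, the number $\tau_n$ also minimizes $\Psi(u_n,\cdot)$. The answer of round $n$ is therefore $\psi(u_n)$, $\nabla\psi(u_n)$. $\square$

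We shall use one consequence of the Hahn–Banach and Lindelöf theorems. If $C$ is a separable closed subspace, then each closed convex subset of $C$ is the intersection of $C$ with countably many closed half-spaces.

**Proposition 1.** *Let $C$ be a separable nonreflexive closed subspace of $E$. There is $a\in E^*$ with the following property. For every method, some $\psi\in\mathcal P(C)$ has a unique minimizer $x^*$ in $C$ and satisfies*

$$\limsup_{n\to\infty}|a(z_n)-a(x^*)|\ge\tfrac12.$$

**Proof.** Take a basic sequence in $C$ and a functional $f$ as in Lemma 1 (v), and let $Y$ be the closed span of the sequence. Relabel its terms as $e_*$, $e_{k,n}$ and $e_n'$, where $k\ge0$ and $n\ge1$. Each $x\in Y$ has an expansion, summed in the original order,

$$x=a(x)e_*+\sum_{k,n}2^{-k}\mu_{k,n}(x)e_{k,n}+\sum_n\nu_n(x)e_n'.$$

Extend $f$ and the coefficient functionals $a,\mu_{k,n},\nu_n$ to elements of $E^*$.

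Call round $n$ *low* if $n=1$ or $a(z_n)<\frac12$. Let $n_1<n_2<\cdots$ be the low rounds. The adversary imposes three groups of constraints, where an equality counts as two cuts.

(a) The first group consists of $x\in Y$, $\mu_{k,n}\ge0$, and

$$\sum_{n\le N}\mu_{0,n}\le1-a,\qquad\sum_{n\le N}\mu_{k,n}\le a\qquad(k,N\ge1).$$

Within $C$, this is a fixed countable list of cuts. One of them is declared in each round.

(b) In round $n$, it picks $\beta_n\in\{0,2^{-n}\}$ different from $\nu_n(u_n)$ and declares

$$\nu_n=\beta_n,\qquad f-a\ge1+\beta_1+\dots+\beta_n.$$

This excludes $u_n$, so (R) holds.

(c) For $k\ge1$, it requires $\mu_{k,n}=0$ unless $n$ is the $k$-th low round. It also requires $\mu_{0,n}=0$ unless $n$ is the last low round. Each required equality is recognized after finitely many rounds. In round $N$, it declares those with $k,n\le N$ that have been recognized.

Let $\psi$ be given by Lemma 7, and let $x\in C$ satisfy all the constraints. By (a), $0\le a(x)\le1$ and all coefficients of $x$ are nonnegative. The series for $f(x)$ may therefore be rearranged. From (a) and (b),

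$$1\le f(x)-a(x)-\sum_n\beta_n=\sum_{k\ge0}2^{-k}\sum_n\mu_{k,n}(x)\le(1-a(x))+a(x)=1.$$

Equality must hold for each $k$, that is,

$$\sum_n\mu_{0,n}(x)=1-a(x),\qquad\sum_n\mu_{k,n}(x)=a(x)\quad(k\ge1).\tag{12}$$

Suppose that there are infinitely many low rounds. By (c), all $\mu_{0,n}(x)$ vanish. Then (12) gives $a(x)=1$ and

$$x=e_*+\sum_{k\ge1}2^{-k}e_{k,n_k}+\sum_n\beta_ne_n'.$$

On the other hand, $a(z_n)<\frac12$ infinitely often.

Suppose that there are exactly $m$ low rounds. By (c), all $\mu_{m+1,n}(x)$ vanish. Then (12) gives $a(x)=0$ and

$$x=e_{0,n_m}+\sum_n\beta_ne_n'.$$

On the other hand, $a(z_n)\ge\frac12$ for all large $n$.

In each case, the displayed series converges absolutely and its sum satisfies all the constraints. It is thus the unique zero of $\psi$ in $C$, and the claim follows. $\square$

**Proposition 2.** *Let $E$ be reflexive and infinite-dimensional.*

(i) *If $E$ is not strictly convex, there is a separable closed subspace $C$ such that no method converges weakly to a smallest norm solution for all $\psi\in\mathcal P(C)$.*

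(ii) *If $E$ lacks the Kadec–Klee property, the same holds with strong convergence in place of weak convergence.*

*If $E$ is separable, one can take $C=E$.*

**Proof.** Put $\gamma_k=1/k!$. We first find $C$, unit vectors $v_k\in C$, a functional $f$ of norm one and a seminorm $q\le\|\cdot\|$ such that:

- $f(v_k)\ge1-\gamma_{k+1}$ for all $k\ge1$;
- $\{v_k\}$ is not a Cauchy sequence for $q$;
- the closed span $Y$ of $\{v_k\}$ has infinite codimension in $C$.

In case (i), let $v_k$ alternate between the endpoints of a segment in the unit sphere, and let $f$ norm its midpoint. Put $q=|g_0(\cdot)|$, where $g_0$ has norm one and separates the endpoints. Let $C$ be any infinite-dimensional separable closed subspace containing the segment.

In case (ii), there are unit vectors $v_k\rightharpoonup v$ with $\|v\|=1$ and $\inf_k\|v_k-v\|>0$. By Lemma 1 (iv), we may assume that $\{v_k-v\}$ is basic. Let $C$ be any separable closed subspace containing these vectors, let $f$ norm $v$, and put $q=\|\cdot\|$. Discarding every second term gives the condition on $Y$. A further subsequence gives the condition on $f$.

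It suffices to find, for a given method, a function $\psi\in\mathcal P(C)$ such that $q(z_n-x)\to0$ holds for no smallest norm solution $x$.

*The strategy.* The adversary keeps a stage number $j$, initially $1$, and points $w_k\in C$, initially $(1-\gamma_k)v_k$. In round $n$ it moves finitely many of the points, with $w_k$ moving by at most $2^{-n}\gamma_{k+1}$. Thus, at all times and also in the limit,

$$\|w_k-(1-\gamma_k)v_k\|\le\gamma_{k+1}.\tag{13}$$

Call a half-space $\{g\le r\}$ *safe* if $\sup_{k\ge j}g(w_k)<r$. Only safe cuts will be declared, and they will be kept safe. By (13), a safe half-space contains $v_k$ for all large $k$. Hence it contains the set

$$K_\infty=\bigcap_m\overline{\operatorname{conv}}\{v_k:k\ge m\}\subset C,$$

which is nonempty by reflexivity.

The dual of $C$ is separable. Fix a countable subset of $E^*$ whose restrictions are dense in $C^*$. Enumerate as $H_1,H_2,\dots$ the half-spaces $\{g\le r\}$ with $g$ in this subset and $r$ rational. Round $n$ consists of three actions.

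First, if $u_n\notin K_\infty$, the adversary excludes $u_n$ as follows. By separation and (13), there are $\phi\in E^*$ and $m>j$ such that $\phi(w_k-u_n)\ge1$ for all $k\ge m$. The points $w_k$ and $u_n$ lie in the sum $Z$ of $Y$ and a finite-dimensional subspace. This $Z$ is closed and does not contain $C$. Choose $e\in C\setminus Z$ and $g\in E^*$ with $g|_Z=0$ and $g(e)=1$.

Replace $w_k$ by $w_k+\delta e$ for $j\le k<m$. Here $\delta>0$ is so small that $\delta\|e\|\le2^{-n}\gamma_m$ and the finitely many earlier cuts stay safe. Now $g(w_k-u_n)$ equals $\delta$ for $j\le k<m$, and equals $0$ for $k\ge m$. For small $\theta>0$ we therefore have

$$\inf_{k\ge j}\,(g+\theta\phi)(w_k-u_n)>0.$$

So some safe half-space excludes $u_n$, and the adversary declares it. If $u_n\in K_\infty$, no cut ever excludes $u_n$. Hence (R) holds.

Second, the adversary declares all the safe half-spaces among $H_1,\dots,H_n$.

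Third, if $q(z_n-v_j)<11/j$, it increases $j$ by one.

*The outcome.* Let $\psi$ be given by Lemma 7. It vanishes on $K_\infty$, so $\psi\in\mathcal P(C)$. If $j$ increases infinitely often, there are rounds $n_1<n_2<\cdots$ with $q(z_{n_j}-v_j)\to0$. Then $\{z_n\}$ is not a Cauchy sequence for $q$, and we are done.

Otherwise, let $j$ be the final stage. The points converge uniformly in $k$, and we now write $w_k$ for their limits. Put $K_m=\overline{\operatorname{conv}}\{w_k:k\ge m\}$. All cuts contain $K_j$. If $x\in C\setminus K_j$, then, since $K_j$ is bounded, some $H_i=\{g\le r\}$ satisfies $\sup_{K_j}g<r<g(x)$. This half-space is safe in all late rounds, so it is declared. Consequently, $S=K_j$.

Let $x$ be an element of smallest norm in $K_j$. Write $x=(1-t)w_j+tw$ with $t\in[0,1]$ and $w\in K_{j+1}$. By (13), $f(w_k)\ge1-\gamma_k-2\gamma_{k+1}$ for all $k$, and so $f(w)\ge1-3\gamma_{j+1}$. Hence

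$$1-(1-t)\gamma_j-3\gamma_{j+1}\le f(x)\le\|x\|\le\|w_j\|\le1-\gamma_j+\gamma_{j+1}.$$

It follows that $t\le4/(j+1)$. Since $\|w_k\|\le1$ for all $k$, we get

$$\|x-v_j\|\le2t+\gamma_j+\gamma_{j+1}\le10/j.$$

But stage $j$ never ends, so $q(z_n-v_j)\ge11/j$ for all large $n$. Therefore $q(z_n-x)\ge1/j$ for all large $n$. $\square$

We call a goal *attainable in $E$* if, for every $C$ and $\mathcal F$ satisfying (A1)–(A4), some method achieves it for all $\mathcal A$ satisfying (A5) for which (1) has a solution of smallest norm. In a reflexive space, these are exactly the solvable problems.

**Theorem 2.** *Let $E$ be an infinite-dimensional real Banach space.*

(i) *Weak convergence to a solution is attainable if and only if $E$ is reflexive. The same is true of strong convergence to a solution.*

(ii) *Weak convergence to a smallest norm solution is attainable if and only if $E$ is reflexive and strictly convex.*

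(iii) *Strong convergence to a smallest norm solution is attainable if and only if $E$ is an E-space.*

*The conditions remain necessary if only the problems with $\mathcal F=0$, $C$ a separable closed subspace, and $\mathcal A=\nabla\psi$ with $\psi\in\mathcal P(C)$ are considered. For separable $E$, it suffices to consider $C=E$.*

**Proof.** A nonreflexive space has a separable nonreflexive closed subspace, and a unique solution is a smallest norm solution. Hence Proposition 1 shows that reflexivity is necessary for every goal. Proposition 2 gives the remaining necessity statements.

Sufficiency in (iii) is Theorem 1. Assumption 1 and the set $S$ do not change under an equivalent renorming. Thus sufficiency in (i) follows from Theorem 1 and Lemma 1 (ii).

For sufficiency in (ii), take an equivalent locally uniformly convex norm $|\cdot|\le\|\cdot\|$. The norms defined by $\|x\|_k^2=\|x\|^2+|x|^2/k$ are also locally uniformly convex. For $k=1,2,\dots$, run Algorithm 1 in $\|\cdot\|_k$ from $\xi_0=0$ until $s_n\ge k+1$. Each run is finite by Lemma 5. Let $z^{(k)}$ be its last average, and output this point until the next run ends.

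We have $\|p\|_k^2\le2\|p\|^2$, and the dual norm of $\|\cdot\|_k$ is at most the original dual norm. So for each $p\in C$, the quantity $\varepsilon_n(p)$ of (9), taken at the end of run $k$, tends to zero as $k\to\infty$. Lemma 6 gives

$$\limsup_kG(p,z^{(k)})\le0\quad\forall p\in C,\qquad\limsup_k\|z^{(k)}\|\le\lim_k\|x^\dagger\|_k=\|x^\dagger\|.$$

By Lemma 2, every weak subsequential limit is a smallest norm solution. By strict convexity it equals $x^\dagger$, and hence $z^{(k)}\rightharpoonup x^\dagger$. $\square$

## 4. Application to Minimization Problems

Let $\psi:E\to\mathbb R$ be convex and continuous, and consider the problem:

$$\text{Find } u\in C\text{ such that }\psi(u)=\min_{v\in C}\psi(v).\tag{14}$$

For this problem, Algorithm 1 does not need differentiability.

**Theorem 3.** *Let $E$ be an E-space and let (14) be solvable. Run Algorithm 1 with $\mathcal F=0$, replacing $\mathcal Ax_n$ by any element of $\partial\psi(x_n)$. Then $z_n$ converges strongly to the smallest norm solution $x^\dagger$ of (14).*

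**Proof.** By the sum rule, there is a selection $p\mapsto\mathcal Ap$ of $\partial\psi$ with $\langle\mathcal Ax^\dagger,v-x^\dagger\rangle\ge0$ for all $v\in C$. The proofs of Lemmas 4–6 use the vectors $\mathcal Ax_n$ and $\mathcal Ap$ only through monotonicity and local boundedness, which hold for $\partial\psi$. The proof of (10) uses, in addition, $G(p,\cdot)\ge0$, which holds at $p=x^\dagger$.

Hence $\limsup_n\|z_n\|\le\|x^\dagger\|$, and every weak subsequential limit $x$ satisfies $\langle\mathcal Ap,x-p\rangle\le0$ for all $p\in C$. For $v\in C$ and $p=x+t(v-x)$ with $0<t<1$, this gives

$$\psi(v)\ge\psi(p)+\langle\mathcal Ap,v-p\rangle\ge\psi(p).$$

Letting $t\downarrow0$, we see that $x$ solves (14), and so $x=x^\dagger$. The Kadec–Klee property completes the proof. $\square$

In a separable nonreflexive space, randomization does not remove the obstruction of Proposition 1. By a *randomized method* we mean one whose queries and outputs are Borel functions of the preceding answers and of a seed $\omega$, uniformly distributed on $[0,1]$.

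**Theorem 4.** *Let $E$ be separable and nonreflexive. For every randomized method, there is $\psi\in\mathcal P(E)$ such that, with probability one, $z_n$ does not converge weakly to a minimizer of $\psi$.*

**Proof.** Index the basic sequence of Lemma 1 (v) by the finite words $w$ over $\mathbb N$. On its closed span $Y$, write $x=\sum_w2^{-|w|}\mu_w(x)e_w$, and extend each $\mu_w$ to $E$. Let $K$ be the closed convex set of all $x\in Y$ satisfying

$$\mu_\emptyset=1,\qquad\mu_w\ge0,\qquad\sum_{i\le N}\mu_{wi}\le\mu_w\quad(\forall w,N),\qquad f\ge2.$$

For $x\in K$, the sum of $\mu_w(x)$ over the words of a given length is at most one. The condition $f(x)\ge2$ therefore forces $\sum_i\mu_{wi}(x)=\mu_w(x)$ for all $w$. Call a nonnegative family with this property and with value one at $\emptyset$ a *unit flow*.

Write $K=\bigcap_i\{\ell_i\le0\}$, with $\ell_i$ scaled as in Lemma 7. Choose $c_w>0$ with $\sum_wc_w\|\mu_w\|^2\le\frac12$. For a tree $T$ of words, put

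$$\psi_T=\frac12\sum_i(\ell_i)_+^2+\frac12\sum_{w\notin T}c_w\mu_w^2.$$

The coefficients of any zero of $\psi_T$ form a unit flow supported in $T$. A tree supporting a unit flow has an infinite branch, because each word of positive weight has a child of positive weight. Conversely, if $T$ has an infinite branch, the sum of $2^{-|w|}e_w$ along it is a zero of $\psi_T$, and then $\psi_T\in\mathcal P(E)$.

Give the set of trees the product topology. The value and the derivative of $\psi_T$ at $x$ are jointly continuous in $(T,x)$. Hence the outputs $z_n(T,\omega)$ are Borel functions. Let $B$ be the Borel set of pairs $(T,\omega)$ for which the limits $\lim_n\mu_w(z_n(T,\omega))$ exist and form a unit flow supported in $T$.

By Fubini's theorem, the trees whose section $B_T$ has positive probability form a Borel set. Each of them has an infinite branch. The set of all trees with an infinite branch is not Borel ([26], Section 27.A). So some tree $T$ has an infinite branch while $B_T$ has probability zero. The function $\psi_T$ has the required property. $\square$

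Three examples illustrate the classification.

**Example 1.** Let $E$ be the $\ell^2$-sum of the spaces $(\mathbb R^n,\|\cdot\|_n)$, $n\ge2$, where $\|\cdot\|_n$ is the $\ell^n$-norm. It is reflexive and locally uniformly convex. It contains the finite-dimensional $\ell^\infty$-spaces with uniformly bounded distortion, so it has no equivalent uniformly convex norm. The results of [8,9] do not apply in any equivalent norm. Theorem 1 gives $x_n\to x^\dagger$ in the original norm.

**Example 2.** Equip $\ell^2$ with the equivalent strictly convex norm

$$\|x\|^2=\max\Big\{x_1^2,\sum_{i\ge2}x_i^2\Big\}+\sum_{i\ge1}2^{-i}x_i^2.$$

The sequence $e_1+e_k$ shows that the Kadec–Klee property fails. In this space, one method always converges strongly to a solution, and another always converges weakly to the smallest norm solution. No deterministic method always converges strongly to the smallest norm solution.

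**Example 3.** Proposition 1 and Theorem 4 apply to unconstrained smooth convex minimization in $\ell^1$, $c_0$, $L^1[0,1]$ and $C[0,1]$. They also apply in James's quasi-reflexive space, in which every injective bounded linear operator has a regularizable inverse [13].

## 5. Conclusions

We have characterized the infinite-dimensional Banach spaces in which deterministic methods can solve all solvable generalized equilibrium problems satisfying Assumption 1. Reflexivity is exactly what is needed to converge to a solution. Strict convexity is the further requirement for weak convergence to a smallest norm solution, and the Kadec–Klee property is the further requirement for strong convergence to it. Whenever any such method attains one of these goals, Tikhonov regularization with a line search on the dual norm attains it too, if necessary after renorming and restarting.
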